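# The Price of Stale Samples: Sharp Tail Exponents for Incremental Stochastic Surrogate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The MISSO method minimizes a finite sum by storing one Monte Carlo surrogate per term and redrawing one of them at each iteration. A sampling error therefore stays in memory while the iterate moves. We ask whether this makes the method less reliable than its batch version, and we determine by how much. With $M$ samples per surrogate and sub-Gaussian errors, the batch method spends a worst-case fraction $e^{-\Theta(M)}$ of its time away from stationarity. For MISSO this fraction is $e^{-\Theta(M^{1/2})}$ with convex surrogates and $e^{-\Theta(M^{2/3})}$ with strongly convex ones. The upper bounds hold for constrained, nonconvex and nonsmooth objectives under a Sard condition. The lower bounds hold for a one-dimensional quadratic objective with Gaussian noise. We also obtain matching confidence bounds for the last iterate, and the exact batch-size thresholds $\log^2k$ and $\log^{3/2}k$ for almost sure convergence. Incremental Monte Carlo EM in exponential families does not suffer this loss, and an arbitrarily small proximal term removes it in general.

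## 1 INTRODUCTION

Let $\Theta\subset\mathbb R^p$ be compact and convex. The problem of interest is

$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\tag{1}$$

with continuous terms that may be nonconvex and nonsmooth. The MISO method (Mairal, 2015) stores a convex majorant of each term, refreshes one at random, and minimizes their average. The MISSO method (Karimi et al., 2022) replaces the majorant at iteration $k$ by an average over $M_k$ simulated values. It covers incremental Monte Carlo EM and incremental variational inference. Its authors prove a rate in expectation, and almost sure convergence when $\sum_kM_k^{-1/2}<\infty$. The schedules used in their experiments, $M_k=k$ and $M_k=10+k^2$, fall outside this condition.

Related guarantees treat the two sources of randomness separately. Karimi et al. (2019) and Fort et al. (2020) give rates in expectation for incremental EM methods with exact E-steps. Powell & Lyu (2024) study MISO with exact surrogates, proximal regularization and general sampling orders. For batch Monte Carlo EM, Fort & Moulines (2003) prove convergence under $q$-th moment bounds, a Sard condition and $\sum_kM_k^{-q/2}<\infty$. Fort et al. (2024) and Buser et al. (2026) analyze other schemes that redraw the whole surrogate at every step. Large deviations of constant-step SGD, which also uses each error only once, are described by Azizian et al. (2024).

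MISSO differs from all of these in that a Monte Carlo error is inserted at one point and removed later at another. *Can small stored errors add up to a large deviation more easily than a single error can cause one?* We have not found this question in the literature. The answer is yes, and it is governed by one exponent $\alpha$:

| Setting | $\alpha$ | Fraction of time away from stationarity | Exact condition for a.s. convergence |
|---|---|---|---|
| Batch method, exponential-family EM, or an added proximal term | $1$ | $e^{-\Theta(M)}$ | $M_k/\log k\to\infty$ |
| Strongly convex surrogates | $3/2$ | $e^{-\Theta(M^{2/3})}$ | $M_k/\log^{3/2}k\to\infty$ |
| Convex surrogates | $2$ | $e^{-\Theta(M^{1/2})}$ | $M_k/\log^2k\to\infty$ |

Each entry is a worst case over its class, for sub-Gaussian errors, a Sard condition and any fixed $n\ge4$. Our contributions are as follows.

- We bound the expected number of non-stationary iterates by a constant multiple of $1+\sum_k\exp(-cM_k^{1/\alpha})$. Polylogarithmic batch sizes then replace superquadratic ones (Theorems 1 and 2).
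- Under quadratic growth and gradient domination, the last iterate has error $O(\log^\alpha(1/\delta)/M)$ with probability $1-\delta$ (Theorem 3).
- The exponents $2$ and $3/2$ are attained on the objective $\theta^2/n$. The exponent $3/2$ is also attained with quadratic gradient surrogates (Theorems 4 and 5).
- We isolate a majorization property that gives $\alpha=1$, and verify it for EM and for proximal surrogates (Proposition 1).

Section 2 describes the method and the three regimes. Sections 3 and 4 give the upper and lower bounds. Proofs are in the appendices.

**Notations.** We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $D=\operatorname{diam}\Theta$. Directional derivatives are denoted by $\mathcal L'(\theta,d)$. The constants $c,C>0$ may change from line to line. They depend on the problem, including $n$, but not on the batch sizes, the iteration or the confidence level. Suprema and choices of minimizers are assumed measurable.

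## 2 INCREMENTAL MINIMIZATION WITH STORED SAMPLES

The first three assumptions are taken from Karimi et al. (2022). Each term has a surrogate $\widehat{\mathcal L}_i(\cdot;\bar\theta)$ for every *anchor* $\bar\theta\in\Theta$.

**H1.** *The surrogate is convex. Its gap $\hat e_i(\theta;\bar\theta):=\widehat{\mathcal L}_i(\theta;\bar\theta)-\mathcal L_i(\theta)$ is nonnegative on $\Theta$ and vanishes at $\theta=\bar\theta$.*

**H2.** *There is $L>0$ such that, for any anchors, $\hat e=\frac1n\sum_i\hat e_i(\cdot;\bar\theta_i)$ is defined near $\Theta$, is differentiable on $\Theta$, and satisfies $\|\nabla\hat e\|^2\le2L\hat e$ there.*

**H3.** *One has $\widehat{\mathcal L}_i(\theta;\bar\theta)=\int r_i(\theta;\bar\theta,z)p_i(z;\bar\theta)\mu_i(dz)$, where $p_i(\cdot;\bar\theta)$ is a probability density and $r_i$ is convex in $\theta$.*

A *sampled surrogate* of size $M$ is $\frac1M\sum_{m=1}^Mr_i(\cdot;\bar\theta,z_m)$. The $z_m$ are drawn independently from $p_i(\cdot;\bar\theta)$, or from a Markov chain with this invariant law.

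> **Algorithm 1** (MISSO; Karimi et al., 2022).
>
> 1. Input: $\theta_0\in\Theta$ and nondecreasing positive integers $(M_k)_{k\ge0}$.
> 2. For each $i$, store a sampled surrogate of size $M_0$ anchored at $\theta_0$.
> 3. For $k=0,1,\dots$:
>    - Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
>    - *Refresh* $i_k$: replace its stored function by a sampled surrogate of size $M_k$ anchored at $\theta_k$.
>    - Let $\theta_{k+1}$ minimize the average of the stored functions over $\Theta$.

Let $\mathcal F_k$ be the history before $i_k$ is drawn. The *batch* method refreshes every term at each iteration. It amounts to the case $n=1$, applied to $\mathcal L$ itself.

The *error* $\xi$ of a sampled surrogate is that function minus $\widehat{\mathcal L}_i(\cdot;\bar\theta)$. Let $\xi_k$ be the error drawn at iteration $k$, and $\eta_k$ its Lipschitz constant on $\Theta$. Since we study tails, we use a sub-Gaussian bound in place of the moment bounds of Karimi et al.

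**H4.** *For some $\sigma>0$ and all $k$, $\ \mathbb E[\exp(M_k\eta_k^2/\sigma^2)\mid\mathcal F_k,i_k]\le2$.*

A sampled surrogate need not majorize its term. After a shift that makes it exact at its anchor, it falls below that term by at most

$$w_k:=\sup_{\theta\in\Theta}\big\{\xi_k(\theta_k)-\xi_k(\theta)-\hat e_{i_k}(\theta;\theta_k)\big\}\ge0.\tag{2}$$

H4 bounds $w_k$ at the scale $M_k^{-1/2}$. The next, optional, assumption asks for the scale $M_k^{-1}$.

**H5.** *For all $k$, $\ \mathbb E[\exp(M_kw_k/\sigma^2)\mid\mathcal F_k,i_k]\le2$, with $\sigma$ enlarged if necessary.*

**The three regimes.** Throughout the paper we take

$$\alpha=\begin{cases}1&\text{if $n=1$ or H5 holds},\\ 3/2&\text{if all $r_i(\cdot;\bar\theta,z)$ are $\mu$-strongly convex for some $\mu>0$},\\ 2&\text{in general.}\end{cases}\tag{3}$$

**Example 1: Monte Carlo EM.** Let $f_i(z,\theta)=\exp(\langle T_i(z),\phi(\theta)\rangle-\psi_i(\theta))$ be the complete-data likelihood. Set $\mathcal L_i=-\log\int f_i\,d\mu_i$, $p_i\propto f_i$ and $r_i=\log(p_i(z;\bar\theta)/f_i(z,\theta))$. Suppose that $\phi$ is Lipschitz, and that $\phi(\Theta)$ lies in the interior of the domain of each $\Lambda_i(u)=\log\int e^{\langle T_i,u\rangle}d\mu_i$.

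Let $\Delta_k$ be the sample mean of $T_{i_k}$ minus its mean under $p_{i_k}(\cdot;\theta_k)$, and suppose that $\|\Delta_k\|$ obeys the bound in H4. This is true for independent, uniformly sub-Gaussian statistics. It is also true for bounded statistics and Markov kernels with a common Doeblin bound (Glynn & Ormoneit, 2002). H4 follows, since $\eta_k\le\operatorname{Lip}(\phi)\|\Delta_k\|$.

**Example 2: Gradient surrogates.** Variational inference uses

$$\widehat{\mathcal L}_i(\theta;\bar\theta)=\mathcal L_i(\bar\theta)+\langle\nabla\mathcal L_i(\bar\theta),\theta-\bar\theta\rangle+\frac{L_0}2\|\theta-\bar\theta\|^2\tag{4}$$

with a simulated gradient. Here $\eta_k$ is the norm of the gradient error, and the sampled surrogates are strongly convex.

**Proposition 1.** *Assume H1–H4.*

1. *In Example 1, H5 holds.*
2. *For any $\tau>0$, adding $\frac\tau2\|\theta-\bar\theta\|^2$ to every $r_i$ gives surrogates that satisfy H1–H5.*

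In Example 1, $M_kw_k$ is the maximized log-likelihood ratio of the simulated sample. The first statement thus reflects the classical fact that this statistic is of order one (Wilks, 1938).

## 3 CONVERGENCE ANALYSIS

**Stationarity measure.** As in Karimi et al. (2022), we use the steepest feasible rate of descent,

$$g_-(\bar\theta):=\sup_{\theta\in\Theta\setminus\{\bar\theta\}}\frac{\big(\mathcal L'(\bar\theta,\theta-\bar\theta)\big)_-}{\|\theta-\bar\theta\|}.$$

A point is stationary if $g_-$ vanishes there.

**H6.** *The set of values of $\mathcal L$ at stationary points has empty interior.*

This Sard condition is standard in stochastic approximation (Benaïm, 1999; Fort & Moulines, 2003), although Karimi et al. do not need it. It holds for convex $\mathcal L$. By the Morse–Sard theorem it holds for $C^p$ objectives on a polytope or a ball. It also holds when $\mathcal L$ and $\Theta$ are semialgebraic, or definable in an o-minimal structure, because a lower semicontinuous definable function has finitely many Clarke critical values (Bolte et al., 2007).

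We begin with a non-asymptotic bound.

**Theorem 1.** *Assume H1–H4 and H6. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for every schedule and every $K$,*

$$\sum_{k=1}^K\mathbb P\big(g_-(\theta_k)>\varepsilon\big)\le C_\varepsilon\Big(1+\sum_{k=0}^Ke^{-c_\varepsilon M_k^{1/\alpha}}\Big).\tag{5}$$

For a constant batch size $M$, the expected long-run fraction of iterates with $g_->\varepsilon$ is therefore at most $C_\varepsilon e^{-c_\varepsilon M^{1/\alpha}}$. For growing batch sizes we obtain an asymptotic result.

**Theorem 2.** *Assume H1–H4, H6 and $M_k/\log^\alpha k\to\infty$. Then, almost surely, $g_-(\theta_k)\to0$ and $\mathcal L(\theta_k)$ converges.*

**Sampling cost.** For fixed $n$, the first $K$ iterations now need only $K\log^{\alpha+o(1)}K$ samples. Any nondecreasing schedule with $\sum_kM_k^{-1/2}<\infty$ needs $\Omega(K^3)$.

The same exponent controls the tail of the last iterate under a growth condition.

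**H7.** *There are $\theta^\star\in\Theta$ and $\nu>0$ such that, on $\Theta$,*

$$\frac\nu2\|\theta-\theta^\star\|^2\le\mathcal L(\theta)-\mathcal L(\theta^\star)\le\frac{g_-(\theta)^2}{2\nu}.$$

H7 holds if $\mathcal L$ is $\nu$-strongly convex, even when its terms are nonconvex. Let $\bar\theta_{i,k}$ be the anchor stored for term $i$ just before iteration $k$, and put

$$e_{i,k}:=\hat e_i(\theta_k;\bar\theta_{i,k}),\qquad e_k:=\frac1n\sum_ie_{i,k},\qquad V_k:=\mathcal L(\theta_k)+e_k\ge\mathcal L(\theta_k).$$

**Theorem 3.** *Assume H1–H4 and H7. There is $C$ such that, if $x\ge1$, $1\le M\le M_{k_0}$ and $k-k_0\ge C(x+\log M)^2$, then*

$$\mathbb P\Big(V_k-\mathcal L(\theta^\star)>\frac{Cx^\alpha}M\ \Big|\ \mathcal F_{k_0}\Big)\le e^{-x}.\tag{6}$$

After burn-in, the normalized error $\sqrt M\|\theta_k-\theta^\star\|$ thus has tail at most $Ce^{-ct^2}$, $Ce^{-ct^{4/3}}$ or $Ce^{-ct}$ in the three regimes. Its second moment is bounded in all three, so rates in expectation do not separate them. If $M_k\asymp k^s$ with $s>0$, taking $k_0=\lfloor k/2\rfloor$ and $x=2\log k$ gives

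$$\mathcal L(\theta_k)-\mathcal L(\theta^\star)=O(\log^\alpha k/M_k)\quad\text{almost surely}.\tag{7}$$

## 4 WORST-CASE INSTANCES

The exponent $1$ is plainly optimal. Take $\mathcal L_i=\theta^2/2$ on $[-1,1]$ and $r_i=\theta^2/2+(\theta-\bar\theta)^2/2-z\theta$, with independent standard Gaussian $z$. Given the past and the index, the next iterate is a clipped Gaussian variable whose variance before clipping is $1/(4n^2M_k)$. We turn to the other two exponents, and fix $n\ge4$.

### 4.1 A QUADRATIC OBJECTIVE IN ONE DIMENSION

Let $\Theta=[-1,1]$ and $\mu\in\{0,1\}$. For $\rho\ge0$, define

$$\varphi(\theta)=2\theta_+^2-\theta_-^2,\qquad A_\rho(\theta)=\rho^2+2\rho\theta+3(\theta-\rho)_+^2-(\theta-2\rho)_+^2.$$

**Instance A** is given by the following table, with independent samples $z\sim\mathcal N(0,1)$.

| $i$ | $\mathcal L_i(\theta)-\mu\theta^2/2$ | $r_i(\theta;\bar\theta,z)-\mu\theta^2/2$ |
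|---|---|---|
| $1$ | $\varphi(\theta)$ | $A_{\bar\theta_-}(\theta)$ |
| $2$ | $\varphi(-\theta)$ | $A_{\bar\theta_+}(-\theta)$ |
| $3$ | $0$ | $-z\theta$ |
| $4$ | $-n\mu\theta^2/2$ | $n\mu(\bar\theta^2/2-\bar\theta\theta)$ |
| $\ge5$ | $0$ | $0$ |

The objective is $\mathcal L(\theta)=\theta^2/n$. Set $\alpha=2$ if $\mu=0$, and $\alpha=3/2$ if $\mu=1$.

**Theorem 4.** *Instance A satisfies H1–H4, H6 and H7, and its sampled surrogates are $\mu$-strongly convex. There are $c,C>0$ such that the following hold for every initialization and every choice among minimizers.*

1. *Suppose that $M_{k_0},\dots,M_{k-1}\in[M,2M]$, that $1\le x^\alpha\le cM$, and that $k-k_0\ge C(x+\log M)^2$. Then*
$$\mathbb P\big(\mathcal L(\theta_k)\ge x^\alpha/M\mid\mathcal F_{k_0}\big)\ge e^{-Cx}.$$
2. *If $\liminf_kM_k/\log^\alpha k<\infty$, then $\limsup_kg_-(\theta_k)>0$ almost surely.*
3. *If $M_k\asymp k^s$ with $s>0$, then $\limsup_kM_k\mathcal L(\theta_k)/\log^\alpha k>0$ almost surely.*

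These statements match (6), Theorem 2 and (7), respectively. The choice $x^\alpha=cM$ matches the exponent in (5). On the same instance, the batch method and the proximal variant both have $\alpha=1$.

**Some intuition for the exponents.** The stale surrogates of terms 1 and 2 create a nearly flat stretch. An error of slope $h$ is inserted at one end, carries the iterate across, and is removed at the other end. This raises $V_k$ by order $h$, and refreshing term 1 or 2 where its surrogate is almost exact keeps the gain. A deviation of constant size takes about $1/h$ crossings, and each error costs about $Mh^2$ in log-probability.

With convex surrogates a crossing takes $O(1)$ prescribed indices. The total cost $(Mh^2+1)/h$ has minimum of order $M^{1/2}$. With strongly convex surrogates a crossing takes about $1/h$ prescribed indices. The total cost $(Mh^2+1/h)/h$ has minimum of order $M^{2/3}$.

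### 4.2 GRADIENT SURROGATES IN THREE DIMENSIONS

Let $\Theta$ be the ball of radius 5 about the origin of $\mathbb R^3$, and set

$$u_1=(1,0,0),\quad u_2=(0,1,0),\quad u_3=\big(-\tfrac12,\tfrac12,\tfrac1{\sqrt2}\big),\quad(b_1,b_2,b_3)=\big(0,\tfrac12,0\big).$$

Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$, and let $H$ be a primitive of $\Pi$. **Instance B** has the terms

$$\mathcal L_i(\theta)=\tfrac12\|\theta\|^2-nH(\langle u_i,\theta\rangle-b_i)\quad(i\le3),\qquad\mathcal L_i(\theta)=\tfrac12\|\theta\|^2\quad(i\ge4).$$

It uses the surrogates (4) with $L_0=1$. This number bounds the curvature of the terms from above, as H1 requires, but it is not a Lipschitz constant of their gradients. The gradient of term 4 is simulated with additive error $-nz$, for independent $z\sim\mathcal N(0,I_3)$. The other gradients are exact.

**Theorem 5.** *Instance B satisfies H1–H4 and H6. There is $C$ such that the following hold.*

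1. *Let $0<\varepsilon\le1/8$, and let $M\ge(20/\varepsilon)^3$ be an integer. Given the past, any $M$ consecutive iterations with batch sizes in $[M,2M]$ produce an iterate with $g_->\varepsilon$ with probability at least $e^{-C\varepsilon M^{2/3}}$.*
2. *One has $g_-(\theta_k)\to0$ almost surely if and only if $M_k/\log^{3/2}k\to\infty$.*

With any $L_0>1$, Proposition 1 shows that $M_k/\log k\to\infty$ suffices. On this instance, loosening the surrogate strictly improves the tail exponent.

## 5 CONCLUSION

Storing Monte Carlo errors can make the tails of a majorization-minimization method heavier than those of the errors themselves. Strong convexity recovers only part of the loss. Approximate majorization by the sampled surrogates recovers all of it, and exponential-family EM has this property without modification. The exponents are sharp for every fixed $n\ge4$. We do not claim sharpness for $n=2,3$, and we have not optimized the dependence of the constants on $n$.

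## A PROOFS OF THE UPPER BOUNDS

The potential $V_k$ and inequalities (9) and (11) follow Mairal (2015) and Karimi et al. (2022). The use of non-stationary values as barriers is classical (Benaïm, 1999). The new ingredient is the accounting of stored errors in Lemma 1.

### A.1 PROOF OF THEOREM 1

**Preliminaries.** Place all anchors at $\bar\theta$. By H2, for every $t>0$ the gradient of $\sqrt{\hat e+t}$ has norm at most $\sqrt{L/2}$. Hence $\hat e(\theta)\le\frac L2\|\theta-\bar\theta\|^2$, and H2 also gives $\nabla\hat e(\bar\theta)=0$. Convexity of the averaged surrogate yields

$$\mathcal L(\theta)\ge\mathcal L(\bar\theta)-g_-(\bar\theta)\|\theta-\bar\theta\|-\tfrac L2\|\theta-\bar\theta\|^2.\tag{8}$$

Passing to the limit in (8) shows that a limit of points along which $g_-\to0$ is stationary. Moreover, each individual gap is at most $nLD^2/2$. So $V_k$ always lies in $I:=[\min\mathcal L,\ \max\mathcal L+nLD^2/2]$.

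Let $\Xi_k$ be the average of the errors stored just before iteration $k$, and $\bar\eta_k$ the largest of their Lipschitz constants. For $k\ge1$, the point $\theta_k$ minimizes $\mathcal L+\frac1n\sum_i\hat e_i(\cdot;\bar\theta_{i,k})+\Xi_k$. By H2,

$$g_-(\theta_k)\le\sqrt{2Le_k}+\bar\eta_k.\tag{9}$$

Call iteration $k$ a *hit* if $i_k$ is the smallest index maximizing $e_{i,k}$. Given $\mathcal F_k$, a hit has probability $1/n$, and at a hit $e_{i_k,k}\ge e_k$. Let $\pi(k)$ be the last hit strictly before $k$, or $-\infty$ if there is none. Let $D_{a,b}$ be the diameter of $\{\theta_a,\dots,\theta_b\}$. The next lemma is proved in A.4.

**Lemma 1.** *Assume H1–H4. Let $\ell\ge1$ be an integer, $k\ge2\ell$ and $1\le m\le M_{k-2\ell}$. Given $\mathcal F_{k-2\ell}$, the following hold together with probability at least $1-(n+3)e^{-\ell/n}$:*

*(i) $\pi(k)\ge k-\ell$;*

*(ii) $\bar\eta_j^2\le3\sigma^2\ell/m$ for $k-\ell\le j\le k$;*

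*(iii) for all $\lambda\in(0,1]$ and $\pi(k)\le a<b\le k$,*

$$V_b\le V_a-\frac{e_{i_a,a}}n+\lambda D_{a,b}^2+\frac{C\ell^\alpha}{\lambda m}.$$

**Barriers.** Put $\delta=\varepsilon^2/(16nL)$. By H6, there is a nonempty finite set $\mathcal Y$ of non-stationary values that meets every open subinterval of $I$ of length $\delta$. There is a deterministic $\kappa>0$ such that, for $k\ge1$,

$$\operatorname{dist}(V_k,\mathcal Y)\le\kappa\ \text{ and }\ \bar\eta_k\le\kappa\quad\Longrightarrow\quad e_k>\kappa.$$

Otherwise (9) would give points along which $g_-\to0$ and $\operatorname{dist}(\mathcal L,\mathcal Y)\to0$. A limit point would be stationary with its value in $\mathcal Y$.

Fix a small $\beta\le1/4$. For each $k$, take $m=M_{\lfloor k/2\rfloor}$ and $\ell=\lfloor\beta\min\{k,m^{1/\alpha}\}\rfloor$. Call $k$ *regular* if $\ell\ge1$ and the conclusions of Lemma 1 hold. By the lemma, the number $Q_K$ of irregular times in $[1,K]$ has expectation bounded by the right side of (5), with constants depending on $\beta$.

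Since $\ell^\alpha/m\le\beta$, the choice $\lambda=\sqrt\beta$ shows that for regular $k$,

$$\bar\eta_a,\bar\eta_b\le r\quad\text{and}\quad V_b\le V_a-e_{i_a,a}/n+r\qquad(\pi(k)\le a<b\le k),\tag{10}$$

where $r=C\sqrt\beta$. Choose $\beta$ so that $r\le\min\{\kappa/n,\delta,\varepsilon/2\}$.

**Counting.** Let $N(v)$ be the number of elements of $\mathcal Y$ strictly below $v$. Let $k$ be regular and $a=\pi(k)$.

- If $\operatorname{dist}(V_a,\mathcal Y)\le\kappa$, then $e_a>\kappa$, and (10) gives $V_k\le V_a$.
- Otherwise, the bound $V_k\le V_a+\kappa$ prevents an upward crossing of $\mathcal Y$.

In both cases $N(V_k)\le N(V_a)$. If also $e_a\ge2n\delta$, then $V_k\le V_a-\delta$, so $N(V_k)\le N(V_a)-1$.

Apply this to consecutive hits. At an irregular hit, $N$ rises by at most $|\mathcal Y|$. The number of hits $a\in[1,K]$ with $e_a\ge2n\delta$ is therefore at most $(|\mathcal Y|+1)(1+Q_K)$. Since $e_a$ is $\mathcal F_a$-measurable,

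$$\sum_{a=1}^K\mathbb P(e_a\ge2n\delta)\le n(|\mathcal Y|+1)(1+\mathbb EQ_K).$$

Finally, if $k$ is regular and $e_k<2n\delta$, then (9) gives $g_-(\theta_k)\le\varepsilon$. This proves (5). ∎

### A.2 PROOF OF THEOREM 2

The series in (5) converges for every $\varepsilon$. By Borel–Cantelli, $g_-(\theta_k)\to0$ almost surely. The same argument, applied to the bounds in A.1, shows that $e_k\to0$ and that for each $\delta$ all large times are regular.

Along the hits, $N(V_k)$ is then eventually nonincreasing, hence eventually constant. So the values of $V_k$ at late hits differ by at most $\delta$. If $a<k<b$ and $a,b$ are consecutive late hits, (10) gives $V_b-r\le V_k\le V_a+r$. Thus $\limsup V_k-\liminf V_k\le3\delta$.

Letting $\delta\to0$ along a sequence shows that $V_k$ converges. Hence so does $\mathcal L(\theta_k)=V_k-e_k$. ∎

### A.3 PROOF OF THEOREM 3

Put $U_j=V_j-\mathcal L(\theta^\star)$ and $\gamma=1/(n(1+2L/\nu))$. By H7 and (9),

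$$U_j\le(1+2L/\nu)e_j+\bar\eta_j^2/\nu,\qquad\|\theta_j-\theta^\star\|^2\le2U_j/\nu.$$

Suppose that the conclusions of Lemma 1 hold at a time $t$, with $m=M$ and window length $\ell$. Let $a=\pi(t)$ and $Y=\max_{a<b\le t}U_b$. Then $D_{a,t}^2\le8(Y+U_a)/\nu$. With $\lambda=\min\{1,\gamma\nu/32\}$, parts (ii) and (iii) give

$$Y\le(1-\gamma)U_a+\tfrac\gamma4(Y+U_a)+C\ell^\alpha/M.$$

It follows that

$$U_t\le(1-\gamma/2)\,U_{\pi(t)}+C\ell^\alpha/M.$$

Let $J=\lceil(2/\gamma)\log M\rceil$ and $y=\lceil C_0x\rceil$. For each integer $0\le d\le(y+J)^2$, apply Lemma 1 at time $k-d$ with $\ell=y+\lceil\sqrt d\rceil$. By the assumption on $k-k_0$, all these windows start at or after $k_0$. For $C_0$ large, the total conditional failure probability is at most

$$(n+3)e^{-y/n}\sum_{d\ge0}e^{-\sqrt d/n}\le e^{-x}.$$

Outside the failure event, set $t_0=k$ and $t_{j+1}=\pi(t_j)$. If $k-t_j\le(y+j)^2$, the window at $t_j$ has length at most $2(y+j)$, so $k-t_{j+1}\le(y+j+1)^2$. By induction the contraction applies for every $j<J$. Since $U$ is bounded,

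$$U_k\le C(1-\gamma/2)^J+\frac CM\sum_{j\ge0}(1-\gamma/2)^j(y+j)^\alpha\le\frac{Cx^\alpha}M.\qquad∎$$

### A.4 PROOF OF LEMMA 1

Put $S=3\sigma^2\ell/m$, and consider these events:

- there is a hit in $[k-\ell,k)$;
- every index is drawn in $[k-2\ell,k-\ell)$;
- $\sum_{j=k-2\ell}^{k-1}\eta_j^2\le S$;
- if H5 is assumed, $\sum_{j=k-2\ell}^{k-1}w_j\le S$.

The first two fail with total conditional probability at most $(n+1)e^{-\ell/n}$. By successive conditioning and Markov's inequality, each of the last two fails with probability at most $2^{2\ell}e^{-3\ell}\le e^{-\ell}$. We work on their intersection. Every error stored at a time in $[k-\ell,k]$ was then drawn in $[k-2\ell,k)$. This gives (i) and (ii).

Let $\mu\ge0$ be a common modulus of strong convexity of the $r_i$. Refreshing $i_j$ lowers the average of the exact surrogates at $\theta_j$ by $e_{i_j,j}/n$. The optimality of $\theta_{j+1}$ therefore gives

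$$V_{j+1}\le V_j-\frac{e_{i_j,j}}n+\Xi_{j+1}(\theta_j)-\Xi_{j+1}(\theta_{j+1})-\frac\mu2\|\theta_{j+1}-\theta_j\|^2.\tag{11}$$

Sum (11) over $a\le j<b$, and write $d=D_{a,b}$. A given error $\xi$ occurs in $\Xi_{j+1}$ for $j$ in an interval $[u,v)\subset[a,b)$. Its total contribution telescopes to

$$\tfrac1n\big(\xi(\theta_u)-\xi(\theta_v)\big).\tag{12}$$

Fix a threshold $t>0$. An error with Lipschitz constant $\eta>t$ contributes at most $d\eta\le d\eta^2/t$, by (12). The other errors together contribute at most $t\|\theta_{j+1}-\theta_j\|$ at step $j$. Dropping all gaps except the first, we get

$$V_b-V_a+\frac{e_{i_a,a}}n\le\frac{dS}t+(b-a)\sup_{0\le s\le d}\Big(ts-\frac\mu2s^2\Big).\tag{13}$$

*Convex surrogates.* Take $t^2=S/(b-a)$. The right side of (13) is at most

$$2d\sqrt{(b-a)S}\le\lambda d^2+(b-a)S/\lambda.$$

Since $b-a\le\ell$, this gives (iii) with $\alpha=2$. If $n=1$, every iteration is a hit, so $b-a=1$ and we obtain $\alpha=1$.

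*Strongly convex surrogates.* Take $t^2=S/\sqrt\ell$. The right side of (13) is at most

$$\lambda d^2+\frac{S^2}{4\lambda t^2}+\frac{\ell t^2}{2\mu}=\lambda d^2+\Big(\frac1{4\lambda}+\frac1{2\mu}\Big)S\sqrt\ell.$$

This gives $\alpha=3/2$.

*Under H5.* Use (12) for every error. If $a<u$ and $v<b$, the error was drawn at iteration $u$ and removed at iteration $v$. By (2),

$$\xi(\theta_u)-\xi(\theta_v)\le e_{i_v,v}+w_u.$$

The gap $e_{i_v,v}$ cancels against its occurrence in (11). Distinct errors of this kind have distinct removal times $v>a$, so no gap is used twice and the gap at time $a$ is kept. At most $2n$ errors have $u=a$ or $v=b$, and each contributes at most $d\sqrt S/n$. Hence

$$V_b-V_a+e_{i_a,a}/n\le S+2d\sqrt S\le\lambda d^2+2S/\lambda.$$

This gives $\alpha=1$. ∎

### A.5 PROOF OF PROPOSITION 1

For the first statement, consider the smallest affine space that contains $T_i(z)$ for $\mu_i$-almost every $z$. Remove the exceptional null set from the latent space, and let $E_i$ be the parallel linear space. The covariance $\nabla^2\Lambda_i$ is continuous and positive definite on $E_i$. By compactness, $\nabla^2\Lambda_i\succeq cP_i$ on the convex hull of $\phi(\Theta)$, where $P_i$ is the orthogonal projection onto $E_i$.

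Let $i=i_k$ and $v=P_i(\phi(\theta)-\phi(\theta_k))$. The gap $\hat e_i(\theta;\theta_k)$ is the Bregman divergence of $\Lambda_i$ between $\phi(\theta)$ and $\phi(\theta_k)$, so it is at least $c\|v\|^2/2$. Since $\Delta_k\in E_i$, we have $\xi_k(\theta_k)-\xi_k(\theta)=\langle\Delta_k,v\rangle$. Thus $w_k\le\|\Delta_k\|^2/(2c)$, and H5 follows.

For the second statement, H1, H3 and H4 are clearly preserved. The added average $q=\frac\tau{2n}\sum_i\|\cdot-\bar\theta_i\|^2$ satisfies $\|\nabla q\|^2\le2\tau q$. By Cauchy–Schwarz, H2 holds with $L+\tau$ in place of $L$. Finally,

$$w_k\le\sup_{s\ge0}\,(\eta_ks-\tau s^2/2)=\eta_k^2/(2\tau),$$

so H4 implies H5. ∎

## B PROOFS OF THE LOWER BOUNDS

In both instances the errors are affine with Gaussian slope, so H4 holds. The gaps are nonnegative on all of $\mathbb R^p$, as checked below, and have uniformly Lipschitz gradients. One gradient step then gives $0\le\hat e-\|\nabla\hat e\|^2/(2L)$, which is H2.

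### B.1 PROOF OF THEOREM 4, PART 1

**The assumptions.** We have $A_\rho'=2\rho+\omega_\rho$, where $\omega_\rho(\theta):=6(\theta-\rho)_+-2(\theta-2\rho)_+$ is nondecreasing and satisfies

$$4(\theta-\rho)_+\le\omega_\rho(\theta)\le6(\theta-\rho)_+.\tag{14}$$

So $A_\rho$ is convex. Direct calculation gives

$$A_\rho(\theta)-\varphi(\theta)=\begin{cases}(\theta+\rho)^2&\theta\le0,\\ \rho^2+2\theta(\rho-\theta)&0\le\theta\le\rho,\\ (2\rho-\theta)_+^2&\theta\ge\rho.\end{cases}$$

This is nonnegative, and it vanishes at $\theta=\bar\theta$ when $\rho=\bar\theta_-$. The gap of term 4 is $n\mu(\theta-\bar\theta)^2/2$. Hence H1–H3 hold. Since $g_-(\theta)=2|\theta|/n$, so do H6 and H7.

**The state.** Let $\rho_1,\rho_2$ be the parameters of the stored functions $A_\rho$ for terms 1 and 2. Let $Z$ be the stored sample mean for term 3, and $\vartheta$ the anchor of term 4. The iterate minimizes

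$$F(\theta)-Z\theta+\tfrac{n\mu}2(\theta-\vartheta)^2,\qquad F(\theta):=A_{\rho_1}(\theta)+A_{\rho_2}(-\theta),\tag{15}$$

and

$$F'(\theta)=2(\rho_1-\rho_2)+\omega_{\rho_1}(\theta)-\omega_{\rho_2}(-\theta).\tag{16}$$

As a function of $(\theta,\rho_1,\rho_2)$, $F$ is continuous and positively homogeneous of degree two. It satisfies $F(\theta)\ge\theta^2$ and $F(0)=\rho_1^2+\rho_2^2$. Hence $F(\theta)\ge c(\theta^2+\rho_1^2+\rho_2^2)$. Also, $nV_j=F(\theta_j)+\frac{n\mu}2(\theta_j-\vartheta)^2$.

Theorem 3 with $x=1$ now gives a constant $\Gamma\ge\sqrt n$ with the following property. At any fixed time $j\ge k_0+C(1+\log M)^2$,

$$\max\{\rho_1,\rho_2,\mu|\vartheta|\}\le\Gamma/\sqrt M\tag{17}$$

with conditional probability at least $1/2$.

**The event.** Choose a number of rounds $R$, a step $h$ and a repetition count $N$:

$$\begin{array}{llll}\mu=0:&R=\lceil x\rceil,&h=\Gamma/\sqrt M,&N=0;\\[2pt] \mu=1:&R=\lceil\sqrt x\rceil,&h=\Gamma\sqrt{R/M},&N=44nR.\end{array}$$

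In both cases $Rh\ge\Gamma\sqrt{x^\alpha/M}$. If $x^\alpha\le cM$ with $c$ small, then $\varrho:=(4R+7)h\le11Rh<1$.

When $\rho_2\le\rho_1$, a *round* consists of three stages:

1. refresh term 3 and obtain $Z\in[14.5h,15.5h]$;
2. refresh term 4, $N$ times;
3. refresh term 2.

When $\rho_1<\rho_2$, reverse the sign of $Z$ and refresh term 1 in stage 3. Consider the event that (17) holds at time $k-R(N+2)+1$ and that $R$ rounds follow, with stage 3 omitted in the last one. Since $R(N+2)\le Cx$, the assumption on $k-k_0$ allows (17) to be used at that time.

**Effect of a round.** We show by induction that $|\rho_1-\rho_2|\le4h$ and $\rho_1,\rho_2\le(4R+1)h$ throughout.

Suppose that these bounds hold, that $|Z|\le16h$, and that $\mu|\vartheta|\le\varrho$. By (14) and (16), the derivative of (15) at any $\theta>\varrho$ exceeds $-8h+24h-16h=0$. Symmetrically, it is negative at any $\theta<-\varrho$. So every new iterate, and hence every new anchor of term 4, lies in $[-\varrho,\varrho]$. In particular the constraint is inactive.

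We claim that at the end of stage 2,

$$|F'(\theta)-Z|\le h/2.\tag{18}$$

For $\mu=0$ the left side is zero. For $\mu=1$, let $y_0$ be the iterate after stage 1 and $y_1,\dots,y_N$ those of stage 2. They satisfy

$$F'(y_{j+1})-Z=n(y_j-y_{j+1}).$$

Since $F'$ is nondecreasing, the map $y_j\mapsto y_{j+1}$ is nondecreasing and 1-Lipschitz. The increments thus have a common sign and nonincreasing magnitude. The last one is at most $2\varrho/N$ in magnitude, and $2n\varrho/N\le h/2$. This proves (18).

By symmetry, suppose that $0\le\rho_1-\rho_2\le4h$. Then (18) gives $F'(\theta)\in[14h,16h]$. By (16), $\theta>\rho_1$ and $\omega_{\rho_1}(\theta)\in[6h,16h]$. By (14),

$$\rho_1+h\le\theta\le\rho_1+4h.$$

Stage 3 sets $\rho_2=\theta$. The difference of the two parameters is again at most $4h$, and their maximum has grown by an amount in $[h,4h]$. This closes the induction. At the end $|\theta_k|\ge Rh$, so $\mathcal L(\theta_k)\ge x^\alpha/M$.

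**Probability.** Each prescribed index has conditional probability $1/n$. The variable $Z$ is centered Gaussian with variance in $[1/(2M),1/M]$. It falls in the prescribed interval with probability at least

$$h\sqrt{M/(2\pi)}\,e^{-256Mh^2}\ge\tfrac13e^{-256Mh^2}.$$

The whole event has conditional probability at least

$$\tfrac12\Big(\tfrac13\,n^{-N-2}e^{-256Mh^2}\Big)^R.$$

This is at least $e^{-CR}$ when $\mu=0$ and at least $e^{-CR^2}$ when $\mu=1$. Both are at least $e^{-Cx}$ after enlarging $C$. ∎

### B.2 PROOF OF THEOREM 5, PART 1

Convexity of $H$ gives H1 on all of $\mathbb R^3$. H3 is immediate, and H6 holds because the problem is semialgebraic.

For $i\le3$, let $x_i=\Pi(\langle u_i,\bar\theta_i\rangle-b_i)$, where $\bar\theta_i$ is the stored anchor. Let $Z$ be the stored sample mean for term 4, and put $\zeta_i=\langle u_i,Z\rangle$. The iterate is the projection of $\sum_ix_iu_i+Z$ onto $\Theta$. When $\|Z\|\le1$ it is an interior point, and refreshing $i\le3$ replaces $x_i$ by $x_i^+$, where

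$$x_1^+=\Pi\big(x_1-\tfrac{x_3}2+\zeta_1\big),\quad x_2^+=\Pi\big(x_2-\tfrac{1-x_3}2+\zeta_2\big),\quad x_3^+=\Pi\big(x_3-\tfrac{x_1-x_2}2+\zeta_3\big).$$

The Gram matrix of the $u_i$ has least eigenvalue $1-1/\sqrt2>1/4$. Hence $\|Z\|\le2\|\zeta\|$, and

$$g_-(\theta)=\Big\|\sum_i(x_i-x_i^+)u_i+Z\Big\|\ge\tfrac12\|x-x^+\|-2\|\zeta\|.\tag{19}$$

Put $h=M^{-1/3}\le\varepsilon/20$ and $N=\lceil1/h\rceil$. Every draw prescribed below has $\|\zeta\|\le5h$, so these formulas apply.

**Reset.** Refresh term 4 and obtain $\zeta\in[-2h,-h]^3$. Then refresh term 1 $N$ times, term 2 $N$ times and term 3 $N$ times, in this order. Each refresh lowers the corresponding coordinate by at least $h$ or sets it to zero. So $x=0$ afterwards.

**Rounds.** Suppose that $x_3=0$ and $0\le x_2-x_1\le3h$.

1. Refresh term 4 and obtain $\zeta\in[h,2h]^2\times[3h,4h]$.
2. Refresh term 1 until $x_1\ge x_2+h$. This takes at most four steps and leaves $x_1\le x_2+3h$.
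3. Refresh term 3, $N$ times. Each step adds at least $3h-3h/2$ before projection, so it ends with $x_3=1$.

The updates are invariant under swapping the indices 1 and 2 together with $(x_3,\zeta_3)\mapsto(1-x_3,-\zeta_3)$. The new state is the mirror image of an admissible starting state, so the mirrored round can follow. Each round raises $\max\{x_1,x_2\}$ by an amount in $[h,3h]$.

Stop after the first round in which this maximum reaches $4\varepsilon$. It never exceeds $1/2+3h<1$, so the projection does not interfere in stage 2. By symmetry, suppose that we stop with $x_3=1$ and $x_1\ge4\varepsilon$. Then

$$x_1-x_1^+=\min\{x_1,\tfrac12-\zeta_1\}\ge4\varepsilon-2h.$$

By (19), $g_-(\theta)\ge2\varepsilon-11h>\varepsilon$.

**Probability.** Counting the reset, there are at most $5\varepsilon/h$ phases. Each has at most $3N+1\le4/h$ iterations, so the total is at most $20\varepsilon/h^2\le M$. Each prescribed box for $\zeta$ has probability at least $c(h\sqrt M)^3e^{-CMh^2}\ge e^{-C/h}$. Each phase therefore has conditional probability at least $e^{-C/h}$, and the whole event has probability at least $e^{-C\varepsilon/h^2}=e^{-C\varepsilon M^{2/3}}$. ∎

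### B.3 PROOF OF THE ALMOST SURE STATEMENTS

Suppose first that $(M_k)$ is bounded. At every iteration, with conditional probability bounded below, one large Gaussian draw sends the iterate to the boundary of $\Theta$. There $g_-=2/n$ in Instance A and $g_-\ge2$ in Instance B. This happens infinitely often, almost surely. We may therefore assume that $M_k\to\infty$.

Fix $s'>0$ and consider large $k$ with $M_k\le k^{s'}$. The batch sizes in $[k/2,k)$ are monotone and meet $O(\log k)$ dyadic intervals. So $[k/2,k)$ contains $\Omega(k/\log k)$ consecutive iterations whose batch sizes lie in one interval $[M,2M]$, with $M_{\lfloor k/2\rfloor}/2\le M\le M_k$.

Cut these iterations into blocks of length $\lceil\log^3k\rceil$. If each block produces a given event with conditional probability at least $k^{-1/2}$, then the probability that none does is at most $\exp(-k^{1/2-o(1)})$. This is summable in $k$, so Borel–Cantelli applies.

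For Instance A, use Theorem 4(1) in each block with $x=\min\{(\log k)/(2C),\,(cM)^{1/\alpha}\}$. Almost surely, for all large $k$ with $M_k\le k^{s'}$,

$$\max_{k/2\le j\le k}\mathcal L(\theta_j)\ge c\min\Big\{1,\frac{\log^\alpha k}{M_k}\Big\}.$$

Parts 2 and 3 of Theorem 4 follow.

For Instance B, suppose that $M_k\le B\log^{3/2}k$ for some $B$ and infinitely many $k$. Choose $\varepsilon\le1/8$ with $C\varepsilon B^{2/3}\le1/2$. For these $k$, once they are large, each block is longer than $M$. By Theorem 5(1), it produces an iterate with $g_->\varepsilon$ with conditional probability at least $k^{-1/2}$. Hence $g_-(\theta_j)>\varepsilon$ infinitely often, almost surely. The converse direction of Theorem 5(2) is Theorem 2. ∎
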